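# Sharp Noise Limits for Data-Driven Stabilization of Continuous-Time LTI Systems from Short Input–Output Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short an experiment can be if its noisy input–output data must certify a stabilizing controller. We consider controllable multivariable plants $\mathcal D^{-1}\mathcal N$, with $\mathcal D$ monic of known degree $n>\deg\mathcal N$, under worst-case initial states and energy-bounded measurement noise. As the duration $T$ tends to zero, the largest tolerable noise-to-input ratio has exact order $T^{n+\kappa}$, where $\kappa$ is the least degree of $\mathcal Y$ in the Bézout identity $\mathcal D\mathcal X+\mathcal N\mathcal Y=I$. With a sufficiently rich input, the linear matrix inequality (LMI) of Bosso et al. attains this limit up to a constant factor. The factor is uniform over plants of given dimensions when $T$ is at most a fixed multiple of the time scales of the plant and the filter. Identification requires a ratio of order $T^{n+\nu}$, where the controllability index $\nu$ always exceeds $\kappa$. Between the two limits, we find the exact order of the closed-loop bandwidth that a certified linear controller needs.

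## I. Introduction

Direct data-driven control computes a feedback law from a recorded trajectory and certifies it for every system that could have produced the record. In continuous time, exact data on an arbitrarily short interval can suffice for this purpose. With noise, some minimal duration must be needed. This paper asks what that duration is and which property of the plant determines it.

In discrete time, the certificates originate in [1], [2] and extend to energy-bounded noise through quadratic matrix inequalities [3]. Limits on the tolerable noise have been obtained recently for input–state data. Peregudin and Dinh compute them exactly for scalar systems [4] and compare experiments with few samples to the best possible ones [5]. The latter work is the closest to ours. It shows that, for slowly actuated systems with step $h$ and controllability depth $\nu$, short experiments lose a factor of order $h^{\nu-1}$.

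For continuous-time input–output data, Bosso et al. [6] combine the non-minimal realization of [7] with an LMI. They prove that the LMI is feasible when a signal-to-noise ratio exceeds a plant-dependent threshold. Wakaiki [8] gives a filter-free test for quadratic stabilization. Both works analyze a given dataset. To our knowledge, the dependence of the tolerable noise on a short duration has not been determined in this setting.

We determine it for the plants of [6], with measurement noise $\|v\|\le\varepsilon\|u\|$ and a worst-case initial state.

1. For experiments that are not long relative to the plant and filter dynamics, a Gramian formula gives the largest tolerable $\varepsilon$ up to plant-independent constants. The LMI of [6] attains it with any fixed, sufficiently rich input profile (Theorem 1).
2. For a fixed plant and $T\to0$, this limit has order $T^{n+\kappa}$, where $\kappa$ is a Bézout degree (Corollary 1). The controllability index does not determine the exponent.
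3. Identification costs between one and $n$ further powers of $T$. The LMI therefore succeeds in a regime where the parameter uncertainty diverges and the signal-to-noise ratio of [6] tends to zero. We find the order of the bandwidth required there (Theorem 2).
4. For single-input plants and noise-free data from rest, we obtain the exact asymptotic constant of the largest noise bound that the LMI accepts (Theorem 3).

Several ideas come from earlier work. The short-time scaling of Gramians is due to Seidman [9]. Our excitation estimate is a continuous-time relative of the robust version [10] of the fundamental lemma [11]. That stabilization may need less information than identification was observed in [2]. The gap between our exponents resembles the gap between detecting and locating clustered spectral lines [12].

Section II formulates the problem and Section III proves the Gramian bound. Section IV computes the exponent, Section V treats identification and bandwidth, and Section VI gives the asymptotic constant. Examples and conclusions follow in Sections VII and VIII. The Appendix contains the remaining proofs.

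*Notation.* We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the $\mathcal L_2$ norm on the interval under consideration, and $\partial=\mathrm d/\mathrm dt$. Differential equations hold in the sense of distributions. A proper transfer matrix acts on signals from zero initial conditions, and its *gain* is its induced $\mathcal L_2[0,T]$ norm. The $j$th standard basis vector is $\mathrm e_j$. The relation $a\lesssim b$ means $a\le kb$ for a constant $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For symmetric matrices, these relations refer to the semidefinite order.

## II. Problem Statement

Fix the order $n$ and the numbers $m$ of inputs and $p$ of outputs. A *model* is an equation

$$
\mathcal D(\partial)(y-v)=\mathcal N(\partial)u,\qquad
\mathcal D(s)=I_ps^n+\sum_{i=0}^{n-1}A_is^i,\quad
\mathcal N(s)=\sum_{i=0}^{n-1}B_is^i. \tag{1}
$$

Its realization $\dot x=Ax+Bu$, $y=Cx+v$ has state $x=\operatorname{col}(x_0,\dots,x_{n-1})\in\mathbb R^{np}$ and is given by

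$$
\dot x_i=x_{i-1}-A_ix_{n-1}+B_iu,\qquad x_{-1}:=0,\qquad Cx=x_{n-1}. \tag{2}
$$

A *plant* is a model for which $(A,B)$ is controllable. We have $\det(sI-A)=\det\mathcal D(s)$, and the matrix $J:=\operatorname{col}(I_p,0,\dots,0)$ satisfies

$$
C(sI-A)^{-1}J=\mathcal D^{-1}(s),\qquad CA^iJ=0\ \ (i\le n-2),\qquad [J\ \ AJ\ \cdots\ A^{n-1}J]=I. \tag{3}
$$

An experiment on the true plant yields a dataset $(u,y)$ on $[0,T]$, with $u\ne0$ in $\mathcal L_2$. The initial state is unknown, and the noise satisfies

$$
\|v\|\le\varepsilon\|u\|. \tag{4}
$$

The dataset obtained with $x(0)=0$ and $v=0$ is called *clean*.

A model is *consistent* if it generates the dataset for some initial state and some noise satisfying (4). Following [2], the dataset is *informative at level $\varepsilon$* if one controller stabilizes all consistent plants. Controllers are proper linear time-invariant (LTI) systems of any finite order, and stabilization means that the closed-loop state matrix is Hurwitz.

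Our object of study is the *noise limit* $\varepsilon^\star(T)$ of the true plant. It is the supremum of the levels $\varepsilon$ for which some input gives an informative dataset for every $x(0)$ and every noise satisfying (4). The input in this definition may be chosen with full knowledge of the plant.

## III. Data-Driven Stabilization from a Short Experiment

### A. The Filter and the LMI

We recall the design of [6]. Let $\Lambda\in\mathbb R^{n\times n}$ be Hurwitz with distinct eigenvalues and characteristic polynomial $\mathcal D_\lambda(s)=s^n+\sum_{i<n}\lambda_is^i$. Let $\Gamma\in\mathbb R^n$ be such that $(\Lambda,\Gamma)$ is controllable. Set $\mu=n(p+m)$ and

$$
F=I_{p+m}\otimes\Lambda,\qquad
G=\begin{bmatrix}0\\ I_m\otimes\Gamma\end{bmatrix},\qquad
L=\begin{bmatrix}I_p\otimes\Gamma\\ 0\end{bmatrix}. \tag{5}
$$

The regressor is $\zeta=\operatorname{col}(\chi,\hat z)$, where $\chi(t)=e^{\Lambda t}\Gamma$ and $\dot{\hat z}=F\hat z+Gu+Ly$, $\hat z(0)=0$. Given $\Delta\succeq0$, one seeks $P\succ0$ and $Q$ such that

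$$
\int_0^T\begin{bmatrix}Ly\\-\zeta\end{bmatrix}\begin{bmatrix}Ly\\-\zeta\end{bmatrix}^{\!\top}\mathrm dt-
\begin{bmatrix}L\Delta L^\top+FP+PF^\top+GQ+Q^\top G^\top&[\,0\ \ P\,]\\ [\,0\ \ P\,]^\top&0\end{bmatrix}\succ0. \tag{S}
$$

The controller is $\dot x_{\rm c}=(F+GK)x_{\rm c}+Ly$, $u=Kx_{\rm c}$, with $K=QP^{-1}$. Define the ellipsoid

$$
\mathcal E=\Big\{\Theta:\ \int_0^T(y-\Theta\zeta)(y-\Theta\zeta)^\top\mathrm dt\preceq\Delta\Big\}.
$$

The relation

$$
H(sI-F)^{-1}[\,L\ \ G\,]=[\,I_p-\mathcal G_v\ \ \ \mathcal N/\mathcal D_\lambda\,],\qquad \mathcal G_v:=\mathcal D/\mathcal D_\lambda, \tag{6}
$$

is an affine bijection between models and matrices $H\in\mathbb R^{p\times\mu}$. We use three results from [6, Sec. III].

**(F1)** Every dataset of a plant satisfies

$$
y=[\,H_0\ \ H\,]\zeta+\mathcal G_vv, \tag{7}
$$

where $H_0$ is determined by $x(0)$ and vanishes when $x(0)=0$. For the true plant we write $\Theta^\star=[\,H_0\ \ H\,]$.

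**(F2)** The closed-loop eigenvalues are those of $F+LH+GK$ together with $p$ copies of those of $\Lambda$.

**(F3)** ([6, Thm. 1] and its proof.) Suppose that $\Theta^\star\in\mathcal E$ and $Z:=\int_0^T\zeta\zeta^\top\mathrm dt\succ0$. Then $K=QP^{-1}$ for some solution of (S) if and only if the matrices $F+LH'+GK$, with $[\,H_0'\ \ H'\,]\in\mathcal E$, share a strict quadratic Lyapunov function.

We also need two structural facts, proved in Appendix A.

**Lemma 1.** *The following statements hold.*

1. *For all $\Xi\in\mathbb R^{p\times np}$ and $\Xi_u\in\mathbb R^{p\times m}$, the triple $(A+J\Xi,B+J\Xi_u,C)$ is similar to the realization of a model. The coefficients of this model are an injective affine function of $(\Xi,\Xi_u)$.*
2. *Let $\Lambda_{\rm c}$ be the companion matrix with last row $-[\lambda_0\ \cdots\ \lambda_{n-1}]$. Then $(F+LH,G,L)$ is similar to*

$$
\left(\begin{bmatrix}A&B(\mathrm e_1^\top\otimes I_m)\\0&\Lambda_{\rm c}\otimes I_m\end{bmatrix},\
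\begin{bmatrix}0\\ \mathrm e_n\otimes I_m\end{bmatrix},\
\begin{bmatrix}J\\0\end{bmatrix}\right). \tag{8}
$$

Let $\mathcal R_j=\operatorname{im}[B\ \cdots\ A^{j-1}B]$, with $\mathcal R_0=\{0\}$, and define $\mathcal R_j^{\rm f}$ in the same way for $(F+LH,G)$. In the coordinates (8),

$$
\mathcal R^{\rm f}_{n+j}=\mathcal R_j\times\mathbb R^{nm},\qquad j\ge0. \tag{9}
$$

The case $j=0$ holds because $(\Lambda_{\rm c},\mathrm e_n)$ is controllable and $\mathrm e_1^\top\Lambda_{\rm c}^i\mathrm e_n=0$ for $i\le n-2$. The other cases follow by induction. In particular, a cascade of the form (8) is controllable for any controllable $(A,B)$ and any $\lambda_i$.

### B. Short Experiments and the Noise Bound

Fix $\tau>0$. The first assumption compares the duration with the time scales of the true plant and the filter. For a fixed plant and filter, it holds for all small $T$.

**Assumption 1.** *For $i=0,\dots,n-1$,*

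$$
|A_i|\le(\tau/T)^{n-i},\qquad|\lambda_i|\le(\tau/T)^{n-i}. \tag{10}
$$

The positive results use a fixed profile compressed to the interval $[0,T]$:

$$
u(t)=\bar u(t/T),\qquad \bar u\in\mathcal L_2([0,1];\mathbb R^m),\quad\|\bar u\|=1. \tag{11}
$$

**Assumption 2.** *No nonzero polynomial row $a$ of degree less than $n(p+1)$ satisfies $a(\partial)\bar u=0$ on $(0,1)$.*

For example, it suffices to apply one step in each input channel, at distinct instants of $(0,1)$.

The next estimate, proved in Appendix B, holds for any number of outputs.

**Lemma 2.** *Under Assumption 1, the gain of $\mathcal G_v$ is at most $\gamma:=e^{3\tau}$. For $0\le i\le n$, the gain of $s^i\mathcal D^{-1}(s)$ is at most $e^{2\tau}T^{n-i}$.*

Except in Section VI, we solve (S) with

$$
\Delta=(2\gamma\varepsilon\|u\|)^2I_p. \tag{12}
$$

By (7) and Lemma 2, this choice gives $\Theta^\star\in\mathcal E$.

### C. The Ellipsoid in Scaled Coordinates

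As $T\to0$, the components of $\hat z$ are excited at different orders of $T$. We therefore measure parameter errors in scaled coordinates. For a nonsingular matrix $S$, define

$$
\bar A=TS(F+LH)S^{-1},\qquad\bar G=TSG,\qquad\bar L=TSL. \tag{13}
$$

These matrices govern $z(t)=S\hat z(Tt)$ on $[0,1]$. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\mathcal K$ be a compact set of controllable pairs, and let Assumptions 1 and 2 hold. There are $c_0,k_0>0$, depending only on $\mathcal K$, $\bar u$, $\tau$ and the dimensions, with the following property. Suppose that $(\bar A,\bar G)\in\mathcal K$ and $\varepsilon|\bar L|\le c_0$. Then, for the input (11), every $x(0)$ and every noise satisfying (4):*

1. *$Z\succ0$.*
2. *Every $[\,H_0'\ \ H'\,]\in\mathcal E$ satisfies $|(H'-H)S^{-1}|\le k_0\varepsilon$.*
3. *The matrix $H'$ of every consistent plant satisfies $[\,H_0'\ \ H'\,]\in\mathcal E$ for some $H_0'$.*

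Item 3 covers all consistent plants, including those that violate (10).

### D. The Noise Limit

Define

$$
W_T=\int_0^Te^{At}BB^\top e^{A^\top t}\,\mathrm dt,\qquad
\varepsilon_T=\frac{T^{\,n-1/2}}{|W_T^{-1/2}J|}. \tag{14}
$$

Only the $p$ directions in $\operatorname{im}J$ enter $\varepsilon_T$. The pair

$$
\hat A=TW_T^{-1/2}AW_T^{1/2},\qquad\hat B=T^{1/2}W_T^{-1/2}B \tag{15}
$$

has controllability Gramian $I$ on $[0,1]$. Appendix D shows that this normalization bounds the pair, however close the plant is to being uncontrollable.

**Lemma 4.** *Under Assumption 1, $|\hat A|+|\hat B|\lesssim1$ and*

$$
W_T\asymp\sum_{j=0}^{np-1}T^{2j+1}A^jB(A^jB)^\top, \tag{16}
$$

*with constants depending only on $\tau$ and the dimensions.*

We can now state the main result.

**Theorem 1.** *Let $\bar u$ satisfy Assumption 2. There are constants $c_1=c_1(n,p,m,\tau,\bar u)>0$ and $c_2=c_2(n,p,m,\tau)$ such that the following hold for every plant, filter and duration satisfying Assumption 1.*

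1. *If $\varepsilon\le c_1\varepsilon_T$, then (S) is feasible for the input (11), every $x(0)$ and every noise satisfying (4). Every solution yields a controller that stabilizes all consistent plants.*
2. *If $\varepsilon>c_2\varepsilon_T$, then, for every input $u\neq0$, the clean dataset is not informative at level $\varepsilon$.*

*Consequently, $c_1\varepsilon_T\le\varepsilon^\star(T)\le c_2\varepsilon_T$.*

*Proof.* **Item 1.** In the coordinates (8), take

$$
S=\operatorname{diag}\big(T^{-n-1/2}W_T^{-1/2},\ T^{-n}I_m,\ T^{-n+1}I_m,\ \dots,\ T^{-1}I_m\big).
$$

Then $|\bar L|=1/\varepsilon_T$. The pair $(\bar A,\bar G)$ has the form (8), with $(A,B,\lambda_i)$ replaced by $(\hat A,\hat B,T^{n-i}\lambda_i)$.

Let $\mathcal K$ consist of all such cascades in which $(\hat A,\hat B)$ has Gramian $I$ and obeys the bound of Lemma 4, and the $i$th filter coefficient has modulus at most $\tau^{n-i}$. This set is compact, its pairs are controllable by (9), and it depends only on $\tau$ and the dimensions.

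Each pair in $\mathcal K$ admits a gain $\bar K$ and a strict quadratic Lyapunov function for $\bar A+\bar G\bar K$. The Lyapunov inequality persists for nearby pairs and small additive perturbations. A finite cover of $\mathcal K$ thus gives $r>0$ such that every pair has a gain and a Lyapunov function valid under all additive perturbations of norm at most $r$.

Set $c_1=\min\{c_0,r/k_0\}$ and $K=\bar KS$. For $[\,H_0'\ \ H'\,]\in\mathcal E$,

$$
TS(F+LH'+GK)S^{-1}=\bar A+\bar G\bar K+\bar L(H'-H)S^{-1}.
$$

By Lemma 3, the last term has norm at most $k_0\varepsilon/\varepsilon_T\le r$. Hence (S) is feasible by (F3). Item 3 of Lemma 3, (F2) and (F3) show that every solution stabilizes all consistent plants.

**Item 2.** We make one mode uncontrollable by a rank-one change, a device also used in [4, Cor. 1]. Here the change must act through $J$, so that the result is still a model.

Let $\sigma=|W_T^{-1/2}J|$, and choose unit vectors $b,f$ with $W_T^{-1/2}Jb=\sigma f$. Add the term $Jb\,\varphi/(T^{1/2}\sigma)$ to $\dot x$, where $\varphi$ is scalar. In scaled time, $\xi(t)=T^{-1/2}W_T^{-1/2}x(Tt)$ obeys

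$$
\dot\xi=\hat A\xi+\hat Bu+f\varphi.
$$

Choose $\varphi=-f^\top\big((\hat A-I)\xi+\hat Bu\big)$. By Lemma 1, the resulting system is a model. It satisfies $\partial(f^\top\xi)=f^\top\xi$, so in the original time it has an uncontrollable eigenvalue at $1/T$.

By Lemma 4, the matrices of this scaled system are bounded. From rest we therefore have $\|\varphi\|\le k\|u\|$, where $k$ depends only on $\tau$ and the dimensions. By (3), the output differs from the clean output by $\mathcal D^{-1}b\varphi/(T^{1/2}\sigma)$. By Lemma 2, this difference has norm at most $ke^{2\tau}\varepsilon_T\|u\|$.

Set $c_2=ke^{2\tau}$. For $\varepsilon>c_2\varepsilon_T$, this model and all sufficiently close models are consistent. Any given controller leaves the eigenvalue $1/T$ in the closed loop, so it also fails on all sufficiently close models. Some of these are controllable, because the uncontrollable models form a proper algebraic set (see [13] for a related use of this fact). ∎

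**Remark 1.** Process noise $\sum_iE_i\partial^iw$ on the right of (1), as allowed in [6], acts on the data as an additional measurement noise. By Lemma 2, its norm is at most $e^{2\tau}\sum_i|E_i|T^{n-i}\|w\|$. Item 1 thus still yields a controller for the true plant when $\varepsilon$ accounts for this term. The converse statements concern measurement noise only.

## IV. The Short-Time Exponent

Define the indices

$$
\nu_i=\min\{j:\operatorname{im}A^iJ\subseteq\mathcal R_j\}\quad(i\ge0),\qquad
\kappa=\nu_0-1,\qquad\nu=\max_{i<n}\nu_i.
$$

By (3), $\nu$ is the controllability index of $(A,B)$. Since $A\mathcal R_j\subseteq\mathcal R_{j+1}$,

$$
\nu_i\le\kappa+1+i,\qquad1\le\nu-\kappa\le n. \tag{17}
$$

Both $\kappa$ and $\varepsilon_T$ can be read from the polynomial solutions of

$$
\mathcal D\mathcal X+\mathcal N\mathcal Y=I_p,\qquad\mathcal Y(s)=\sum_jY_js^j. \tag{18}
$$

**Proposition 1.** *The least degree of $\mathcal Y$ in (18) is $\kappa$. Under Assumption 1,*

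$$
\frac1{\varepsilon_T}\asymp\min\sum_j\frac{|Y_j|}{T^{\,n+j}}, \tag{19}
$$

*where the minimum is over the solutions with $\deg\mathcal Y<np$. The constants depend only on $\tau$ and the dimensions.*

*Proof.* By (3), the strictly proper part of $\mathcal D^{-1}(I-\mathcal N\mathcal Y)$ is $C(sI-A)^{-1}(J-\sum_jA^jBY_j)$. Since $(C,A)$ is observable, $\mathcal Y$ occurs in (18) if and only if $J=\sum_jA^jBY_j$. This proves the first claim.

By (16), $W_T\asymp\mathcal C\mathcal C^\top$, where $\mathcal C$ has the block columns $T^{j+1/2}A^jB$, $j<np$. The number $|(\mathcal C\mathcal C^\top)^{-1/2}J|$ is the least norm of a solution of $\mathcal C\Upsilon=J$. These solutions are exactly the matrices with blocks $T^{-j-1/2}Y_j$. Multiplying by $T^{1/2-n}$ gives (19). ∎

**Corollary 1.** *For every fixed plant, $\varepsilon^\star(T)\asymp T^{n+\kappa}$ as $T\to0$. The LMI (S) attains this order with any fixed filter and any profile satisfying Assumption 2.*

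*Proof.* For $T\le1$, a solution of degree $\kappa$ bounds the minimum in (19) by a multiple of $T^{-n-\kappa}$. Conversely, choose $f\perp\mathcal R_\kappa$ with $f^\top J\ne0$. Every solution satisfies $f^\top J=\sum_{j\ge\kappa}f^\top A^jBY_j$, so $\sum_{j\ge\kappa}|Y_j|\gtrsim1$. Thus $\varepsilon_T\asymp T^{n+\kappa}$, and Theorem 1 applies. ∎

As $\varepsilon\to0$, the shortest experiment that tolerates the level $\varepsilon$ therefore has duration of order $\varepsilon^{1/(n+\kappa)}$.

## V. Stabilization Without Identification

We call the sum of the moduli of the closed-loop eigenvalues the *bandwidth* of the loop. For controllers of bounded order, it is comparable to the spectral radius. Define

$$
\Omega=\max_{0\le i<n}\Big(\frac{\varepsilon}{T^{\,n+\nu_i}}\Big)^{1/(i+1)}. \tag{20}
$$

For $T\le1$, we have $\Omega\ge1$ if and only if $\varepsilon\ge T^{n+\nu}$.

**Theorem 2.** *Fix a plant, a filter, $\tau>0$ and a profile satisfying Assumption 2. There are $T_0,c\in(0,1]$ and $k\ge1$ such that the following hold for $T\le T_0$ and $0<\varepsilon\le cT^{n+\kappa}$.*

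1. *Take the input (11), any $x(0)$ and any noise satisfying (4). The coefficients of every consistent plant are within $k\varepsilon/T^{n+\nu}$ of the true ones. If $\Omega\ge1$, then (S) has a solution whose controller stabilizes every consistent plant with bandwidth at most $k\Omega$.*
2. *Take the clean dataset of any input $u\ne0$. Some consistent plant has coefficients at distance at least $\varepsilon/(kT^{n+\nu})$ from the true ones. If $\Omega\ge1$, then every controller that stabilizes all consistent plants gives bandwidth at least $\Omega/k$ on the true plant.*

*Proof.* Constants may now depend on the fixed objects. Choose $T_0\le1$ so that Assumption 1 holds for $T\le T_0$.

**Item 1.** By the Brunovský normal form [14], there are nonsingular $U,V$ and a matrix $K_{\rm b}$ such that

$$
U(F+LH)U^{-1}=A_{\rm b}+G_{\rm b}K_{\rm b},\qquad UG=G_{\rm b}V.
$$

Here $(A_{\rm b},G_{\rm b})$ consists of $m$ chains $\dot z_{q,1}=u_q$, $\dot z_{q,j}=z_{q,j-1}$, of lengths $\ell_q$. Call $j$ the *level* of $z_{q,j}$. The space $U\mathcal R_j^{\rm f}$ is spanned by the coordinates of level at most $j$. By (8) and (9), $\ell_q\le n+\nu$ and

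$$
U(F+LH)^iL\ \text{ vanishes at all levels above } n+\nu_i. \tag{21}
$$

Let $D_T$ multiply each coordinate of level $j$ by $T^{-j}$, and take $S=D_TU$. Then

$$
\bar A=A_{\rm b}+G_{\rm b}K_{\rm b}D_T^{-1},\qquad\bar G=G_{\rm b}V,\qquad|\bar L|\lesssim T^{-n-\kappa}. \tag{22}
$$

These pairs, together with their limit at $T=0$, form a compact set of controllable pairs. Lemma 3 therefore applies for small $c$. Since $|S|\lesssim T^{-n-\nu}$, it gives the bound on the coefficients.

Now let $\Omega\ge1$. Then $\varepsilon T^{-n-\nu_i}\le\Omega^{i+1}$ for all $i\ge0$. For $i<n$ this is (20), and for $i\ge n$ it follows from $\nu_i\le\nu$. Also, (17) gives $\Omega T\le c^{1/n}$.

Set $\omega=\alpha\Omega$, with a constant $\alpha\ge2$ chosen below. We take $c\le\alpha^{-n}$, so that $\omega T\le1$. Let $l_q$ be the highest level in chain $q$ at which $UL$ has a nonzero row. We claim that

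$$
\varepsilon\,T^{-\ell_q}\omega^{\,l_q-\ell_q}\le\omega/\alpha. \tag{23}
$$

Put $i=\ell_q-l_q$. The matrix $A_{\rm b}^iUL$ has a nonzero row at the end of chain $q$. It differs from $U(F+LH)^iL$ only at levels at most $i<\ell_q$. Hence $\ell_q\le n+\nu_i$ by (21), and the left side of (23) is at most $\Omega^{i+1}\omega^{-i}\le\omega/\alpha$. If $UL$ vanishes on chain $q$, we instead let $l_q$ be any integer negative enough for (23) to hold.

Let $\Sigma$ multiply $z_{q,j}$ by $\omega^{j-l_q}$. Then

$$
\Sigma A_{\rm b}\Sigma^{-1}=\omega A_{\rm b},\qquad|\Sigma UL|\le|UL|,\qquad\varepsilon|D_T\Sigma^{-1}|\le\omega/\alpha,
$$

where the last bound uses $\omega T\le1$ and (23).

Fix a Hurwitz matrix $A_*=A_{\rm b}+G_{\rm b}K_*$. Since $\operatorname{im}\Sigma G_{\rm b}=\operatorname{im}G_{\rm b}$, there is $K$ with $\Sigma U(F+LH+GK)(\Sigma U)^{-1}=\omega A_*$. For $[\,H_0'\ \ H'\,]\in\mathcal E$, the same similarity transforms $F+LH'+GK$ into

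$$
\omega A_*+(\Sigma UL)\big((H'-H)S^{-1}\big)\big(D_T\Sigma^{-1}\big).
$$

The second term has norm at most $k_0|UL|\omega/\alpha$. For a large constant $\alpha$, a Lyapunov function of $A_*$ serves for all these matrices, and their eigenvalues are $O(\omega)$. The claim follows from (F2), (F3) and item 3 of Lemma 3.

**Item 2.** Call $i<n$ a *leading index* if $\nu_j<\nu_i$ for all $j<i$. For such an index, choose $f\perp\mathcal R_{\nu_i-1}$ and $b$ with $f^\top A^iJb=1$. Then $f^\top A^jJ=0$ for $j<i$. Integrating the impulse responses shows that $f^\top(sI-A)^{-1}B$ has gain $O(T^{\nu_i})$ and that $f^\top(sI-A)^{-1}Jb$ has gain $O(T^{i+1})$.

By Lemma 1, $(A+\theta Jbf^\top,B,C)$ defines a model. It is controllable for all but finitely many $\theta$, since it is controllable at $\theta=0$. Choose a controllable one with

$$
\tfrac12c'\varepsilon\,T^{-n-\nu_i}\le\theta\le c'\varepsilon\,T^{-n-\nu_i},
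$$

where $c'>0$ is a small constant. Its state $x_\theta$ from rest satisfies

$$
\|f^\top x_\theta\|\lesssim T^{\nu_i}\|u\|+\theta T^{i+1}\|f^\top x_\theta\|.
$$

By (17), $\theta T^{i+1}\le c'$. For small $c'$ we obtain $\|f^\top x_\theta\|\lesssim T^{\nu_i}\|u\|$. The output differs from the clean output by $\theta\mathcal D^{-1}bf^\top x_\theta$, whose norm is $O(c'\varepsilon\|u\|)$. This plant is therefore consistent when $c'$ is small.

Take first the smallest $i$ with $\nu_i=\nu$, which is a leading index. By Lemma 1, the coefficients move by a fixed nonzero multiple of $\theta$. This proves the distance bound.

For the bandwidth, take the smallest maximizer $i$ in (20). It is a leading index: since $\Omega\ge1$, any $j<i$ with $\nu_j\ge\nu_i$ would also be a maximizer.

Let $A_{\rm cl}$ be the closed-loop matrix of the true plant and the controller. Passing to the perturbed plant adds $\theta\operatorname{col}(Jb,0)\operatorname{col}(f,0)^\top$ to it. By (3), $A_{\rm cl}^j\operatorname{col}(Jb,0)=\operatorname{col}(A^jJb,0)$ for $j<n$. The perturbed characteristic polynomial is thus

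$$
\det(sI-A_{\rm cl})\big(1-\theta s^{-i-1}+O(s^{-i-2})\big),\qquad s\to\infty.
$$

Write $\det(sI-A_{\rm cl})=s^d+a_1s^{d-1}+\cdots$. A monic Hurwitz polynomial has positive coefficients, so $a_{i+1}>\theta$. On the other hand, $|a_{i+1}|$ is at most the $(i+1)$th power of the bandwidth. The bandwidth therefore exceeds $\theta^{1/(i+1)}\gtrsim\Omega$. ∎

**Remark 2.** The feasibility condition of [6, Cor. 1] requires $\rho=\lambda_{\max}(\Delta)/\lambda_{\min}(Z)$ to be small. By [6, Sec. IV], $\mathcal E$ lies within distance $2\sqrt\rho$ of $\Theta^\star$. For the clean dataset of (11) with $\varepsilon=cT^{n+\kappa}$, Theorem 2 and Lemma 3 thus give $\rho\gtrsim T^{-2(\nu-\kappa)}$. For every plant, the LMI is then feasible for all small $T$ although $\rho\to\infty$.

## VI. Remarks on the Asymptotic Constant

For a single input, the LMI has a limit in which the plant appears only through $\kappa$ and one positive number. Let $m=1$. The solution of (18) of degree $\kappa$ is then unique, and we denote its leading coefficient by $Y_\kappa$. The matrix $A_{\rm b}$ is the $\mu\times\mu$ lower shift.

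Let $\mathcal I$ denote integration from $0$. Project $\mathcal I\bar u,\dots,\mathcal I^\mu\bar u$ onto the orthogonal complement, in $\mathcal L_2[0,1]$, of the polynomials of degree less than $n$. Let $Z_0$ be the Gram matrix of these projections. Consider the inequality

$$
A_{\rm b}P+PA_{\rm b}^\top+\mathrm e_1Q+Q^\top\mathrm e_1^\top+P\bar Z^{-1}P+M\prec0,\qquad P\succ0. \tag{24}
$$

Let $c_\star$ be the supremum of the $\delta\ge0$ for which (24) is feasible with $\bar Z=Z_0$ and $M=\delta^2\mathrm e_l\mathrm e_l^\top$, where $l=n+\kappa+1$. It depends only on $n$, $p$, $\kappa$ and $\bar u$. The next result is proved in Appendix E.

**Theorem 3.** *Fix a single-input plant, a filter and a profile satisfying Assumption 2. For the clean dataset of (11), let $\delta(T)$ be the supremum of the $\delta\geq0$ for which (S) is feasible with $\Delta=\delta^2\|u\|^2I_p$. Then $Z_0\succ0$, $0<c_\star<\infty$, and*

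$$
\lim_{T\to0}\frac{\delta(T)}{T^{\,n+\kappa}}=\frac{c_\star}{|Y_\kappa|}.
$$

In particular, the choice of a fixed filter has no effect at leading order.

## VII. Examples

### A. Scalar System

For $\dot x=ax+bu$ with $b\neq0$, we have $\kappa=0$ and $Y_0=1/b$. The profile $\bar u(t)=\sqrt2\cos2\pi t$ gives $Z_0=\operatorname{diag}((2\pi)^{-2},(2\pi)^{-4})$. In (24), the variable $Q$ absorbs the first row and column. The remaining condition is

$$
2P_{12}+(2\pi)^2P_{12}^2+(2\pi)^4P_{22}^2+\delta^2<0.
$$

Thus $c_\star=1/(2\pi)$, and $\delta(T)\sim|b|T/(2\pi)$ for every $a$.

### B. Effect of the Zeros

If $\mathcal N$ is constant with full row rank, then $\kappa=0$ and $\nu=n$. Stabilization needs a duration of order $\varepsilon^{1/n}$, whereas identification to a fixed accuracy needs one of order $\varepsilon^{1/(2n)}$.

The uniformity in Theorem 1 describes the transition between exponents. For the plant $(\eta s+1)/(s^2-1)$ with $|\eta|\ne1$, we have $\mathcal Y(s)=(1-\eta s)/(1-\eta^2)$. Hence

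$$
\varepsilon^\star(T)\asymp\frac{|1-\eta^2|\,T^3}{T+|\eta|},
$$

uniformly in $\eta$ and $T\le1$. The exponent is $2$ for $\eta=0$ and $3$ otherwise, although $\nu=2$ throughout. The bound is even in $\eta$, so a stable near-cancellation costs as much, up to constants, as an unstable one.

### C. Batch Reactor

The reactor of [6, Sec. VI-B] has $n=m=p=2$. Its matrix $B_1$ is nonsingular, so $\operatorname{im}J\not\subseteq\mathcal R_1$. With $R=B_0B_1^{-1}$, block elimination shows that $[B\ \ AB]$ is nonsingular if and only if $A_0-RA_1+R^2$ is. The latter has determinant approximately $103$, so $\nu_0=\nu_1=2$.

Stabilization therefore tolerates measurement noise of order $T^3$, and identification tolerates order $T^4$. In between, the required bandwidth has order $\varepsilon/T^4$.

## VIII. Conclusion

For plants of known order under worst-case initial states and measurement noise, the noise limit of a short experiment is governed by the Bézout identity. The LMI of [6] reaches this limit up to a constant factor. It does so at noise levels that rule out identification, at the cost of a bandwidth whose order no LTI controller can improve.

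The constants in Theorem 1 come from compactness arguments, and their dependence on the dimensions remains to be determined. A second open question is how much a favorable nonzero initial state can lower the exponent.

## Appendix

### A. Proof of Lemma 1

Consider $\dot x=Ax+Bu+Je$, $y=Cx$. The block rows $i\ge1$ of (2) give

$$
x_{n-1}=y,\qquad x_{i-1}=\dot x_i+A_iy-B_iu.
$$

Hence $x=\mathcal P(\partial)y+\mathcal Q(\partial)u$, with $\mathcal P$ and $\mathcal Q$ of degree less than $n$. The block $x_i$ equals $y^{(n-1-i)}$ plus lower derivatives of $y$ and $u$, so the $np\times np$ coefficient matrix of $\mathcal P$ is nonsingular. The remaining block row is equivalent to $\mathcal D(\partial)y-\mathcal N(\partial)u=e$.

For item 1, set $e=\Xi x+\Xi_uu$. The resulting system is observable and has the input–output behavior of the model $(\mathcal D-\Xi\mathcal P,\ \mathcal N+\Xi\mathcal Q+\Xi_u)$. Observable realizations of the same behavior are similar. Injectivity follows from the nonsingularity noted above.

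For item 2, let $\tilde y=\mathcal D_\lambda^{-1}y$ and $\tilde u=\mathcal D_\lambda^{-1}u$, where $y$ and $u$ are arbitrary filter inputs. Since $(\Lambda,\Gamma)$ is controllable, the derivatives $\tilde y^{(i)},\tilde u^{(i)}$, $i<n$, are linear coordinates for $\hat z$. By (6), $e:=y-H\hat z$ equals $\mathcal D(\partial)\tilde y-\mathcal N(\partial)\tilde u$.

Define $\tilde x=\mathcal P(\partial)\tilde y+\mathcal Q(\partial)\tilde u$. Then $\dot{\tilde x}=A\tilde x+B\tilde u+Je$, and $(\tilde x,\tilde u,\dots,\tilde u^{(n-1)})$ are again coordinates. In these coordinates, $\dot{\hat z}=(F+LH)\hat z+Gu+Le$ takes the form (8). ∎

### B. Proof of Lemma 2

The gain of $s^{-j}$ is at most $T^j/j!$. The coefficient of $s^{-j}$ in $s^{-n}\mathcal D(s)$ has norm at most $(\tau/T)^j$, so $s^{-n}\mathcal D$ has gain at most $e^\tau$. By induction, the coefficient of $s^{-j}$ in the inverse series has norm at most $(2\tau/T)^j$. Thus $s^n\mathcal D^{-1}$ has gain at most $e^{2\tau}$, and the same holds for $s^n/\mathcal D_\lambda$. Multiplying these bounds gives the claims. ∎

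### C. Proof of Lemma 3

Rescale time to $[0,1]$. The bounds (4) and (12) become $\|v\|\le\varepsilon$ and $\Delta=(2\gamma\varepsilon)^2I$. Split $z=z_u+z_0+z_v$ into the contributions of $u$, $x(0)$ and $v$. By (7),

$$
\dot z_u=\bar Az_u+\bar G\bar u,\qquad\dot z_v=\bar Az_v+\bar L\,\mathcal G_vv,
$$

with zero initial conditions. With $k_1=\max_{\mathcal K}e^{|\bar A|}$, we obtain

$$
\|z_v\|\le k_1\gamma|\bar L|\,\|v\|. \tag{25}
$$

*Elimination of the initial state.* Let $d=n(p+1)$ and

$$
\pi(s)=T^d\,\mathcal D_\lambda(s/T)\det\mathcal D(s/T).
$$

This polynomial is monic of degree $d$, and (10) bounds its coefficients. The operator $\pi(\partial)$ annihilates $\chi$. It also annihilates $z_0$, which is the filter response to a free output of the plant. Moreover, $\pi(\bar A)=0$ by the triangular form (8).

Fix vectors $h,g$ and set $\psi=h^\top\chi+g^\top(z_u+z_0)$. Since $\pi(\bar A)=0$, the row

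$$
a(s)=\pi(s)\,g^\top(sI-\bar A)^{-1}\bar G
$$

is a polynomial of degree less than $d$, and $\pi(\partial)\psi=a(\partial)\bar u$.

For polynomial rows of degree less than $d$, define

$$
|a|_*=\sup\Big\{\langle a(\partial)\bar u,\phi\rangle:\ \phi\in C_c^\infty(0,1),\ \max_{j\le d}\|\phi^{(j)}\|\le1\Big\}.
$$

By Assumption 2, this is a norm on a finite-dimensional space. The identity $\langle a(\partial)\bar u,\phi\rangle=\langle\psi,\pi(-\partial)\phi\rangle$ gives $|a|_*\lesssim\|\psi\|$.

The rows $g^\top\bar A^j\bar G$, $j<\mu$, are the first coefficients of the expansion of $a/\pi$ at infinity, so their norms are $\lesssim|a|_*$. On $\mathcal K$, the least singular value of the controllability matrix is bounded away from zero. Hence $\|\psi\|\ge2c_3|g|$ for some $c_3>0$ that depends only on $\mathcal K$, $\bar u$, $\tau$ and the dimensions.

Set $c_0=c_3/(2k_1\gamma)$. By (25), for every $x(0)$ and every noise of norm at most $2\varepsilon$,

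$$
\|h^\top\chi+g^\top z\|\ge c_3|g|\qquad\text{for all }h,g. \tag{26}
$$

*Item 1.* If $h^\top\chi+g^\top z=0$, then $g=0$ by (26). Controllability of $(\Lambda,\Gamma)$ then gives $h=0$.

*Item 2.* For $\Theta'\in\mathcal E$ and a unit vector $b$, (7) gives $\|b^\top(\Theta'-\Theta^\star)\zeta\|\le3\gamma\varepsilon$. By (26), the claim holds with $k_0=3\gamma/c_3$.

*Item 3.* Let a plant with matrix $H'$ be consistent, with noise $v'$. Let $\zeta'$ be the regressor of $(u,y-v')$. By (F1), $y-v'=\Theta'\zeta'$ for some $\Theta'=[\,H_0'\ \ H'\,]$.

The same pair is a dataset of the true plant with noise $v-v'$, whose norm is at most $2\varepsilon$. Thus $(\Theta'-\Theta^\star)\zeta'=\mathcal G_v(v-v')$, and (26) gives $|(H'-H)S^{-1}|\le2\gamma\varepsilon/c_3$.

By linearity of the filter and (6),

$$
y-\Theta'\zeta=v'-H'S^{-1}z_{v'}=\mathcal G_vv'-(H'-H)S^{-1}z_{v'}.
$$

By (25), this signal has norm at most $\gamma\varepsilon\,(1+2k_1\gamma\varepsilon|\bar L|/c_3)\le2\gamma\varepsilon$. Hence $\Theta'\in\mathcal E$. ∎

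### D. Proof of Lemma 4

The characteristic polynomial $\pi_0(s)=T^{np}\det\mathcal D(s/T)$ of $\hat A$ has bounded coefficients. A solution of $\pi_0(\partial)\phi=0$ on $[0,1]$ depends continuously on these coefficients and on its first $np$ derivatives at zero. It vanishes only if those derivatives vanish. By compactness and homogeneity,

$$
\|\phi\|^2\asymp\sum_{j<np}|\phi^{(j)}(0)|^2,\qquad\|\dot\phi\|\lesssim\|\phi\|.
$$

Apply these bounds to $\phi(t)=\hat B^\top e^{\hat A^\top t}f$. Since the Gramian is $I$, we have $\|\phi\|=|f|$ and $\|\dot\phi\|=|\hat A^\top f|$, while $\phi(0)=\hat B^\top f$. This bounds $\hat A$ and $\hat B$. It also gives $I\asymp\sum_{j<np}\hat A^j\hat B(\hat A^j\hat B)^\top$, which is (16). ∎

### E. Proof of Theorem 3

For clean data, $y=\Theta^\star\zeta$, and $Z\succ0$ for small $T$ by Lemma 3. A Schur complement turns (S) into

$$
(F+LH)P+P(F+LH)^\top+GQ+Q^\top G^\top+PZ_z^{-1}P+L\Delta L^\top\prec0,
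$$

where $Z_z$ is the Gram matrix of $\hat z$ after projecting out the entries of $\chi$.

Use the scaling $S=D_TU$ of (22), with $V=1$. Multiply the inequality by $TS$ on the left and by $S^\top$ on the right, and absorb the feedback term of $\bar A$ into $Q$. Since $\|u\|^2=T$, the result is (24) with

$$
\bar Z=Z_T:=SZ_zS^\top/T,\qquad M=\delta^2\bar L\bar L^\top.
$$

*Convergence of the data.* By (22), $z$ converges to $\operatorname{col}(\mathcal I\bar u,\dots,\mathcal I^\mu\bar u)$ as $T\to0$. The entries of $\chi(T\,\cdot)$ span the kernel of $T^n\mathcal D_\lambda(\partial/T)$, whose fundamental solutions converge to $t^j/j!$, $j<n$. Hence $Z_T\to Z_0$, and $Z_0\succ0$ by (26).

By (8), (9) and $J=\sum_jA^jBY_j$, the columns of $L-(F+LH)^{n+\kappa}GY_\kappa$ lie in $\mathcal R^{\rm f}_{n+\kappa}$. The highest nonzero row of $UL$ is therefore $Y_\kappa$, at level $l$. It follows that $T^{n+\kappa}\bar L\to\mathrm e_lY_\kappa$.

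*Convergence of the threshold.* For $\bar Z\succ0$, let $\mathcal M(\bar Z)$ be the set of symmetric matrices $M$ for which (24) is feasible. This set is open and convex. It contains $0$, as one sees by scaling down a stabilizing pair $(P,Q)$. Its gauge

$$
g(\bar Z,M)=\inf\{t>0:\ M/t\in\mathcal M(\bar Z)\}
$$

is thus finite and continuous in $M$. The set $\mathcal M(\bar Z)$ increases with $\bar Z$, and $\mathcal M(t\bar Z)=t\mathcal M(\bar Z)$ for $t>0$. Since $(1-o(1))Z_0\preceq Z_T\preceq(1+o(1))Z_0$, we obtain

$$
\frac{T^{2(n+\kappa)}}{\delta(T)^2}=g\big(Z_T,\,T^{2(n+\kappa)}\bar L\bar L^\top\big)\ \longrightarrow\ |Y_\kappa|^2\,g(Z_0,\mathrm e_l\mathrm e_l^\top)=\frac{|Y_\kappa|^2}{c_\star^2}.
$$

Finiteness of $g$ gives $c_\star>0$. Finally, $l\ge2$, so the $(l,l)$ entry of the limit inequality reads

$$
2\mathrm e_{l-1}^\top P\mathrm e_l+\mathrm e_l^\top PZ_0^{-1}P\mathrm e_l+\delta^2<0.
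$$

Completing the square gives $\delta^2<\mathrm e_{l-1}^\top Z_0\mathrm e_{l-1}$, so $c_\star<\infty$. ∎
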